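\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{Range of the object shape via a single quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The object shape summarizes a distribution on a metric space by a ratio of two moments of distances. Virta showed that it lies in $[1/2, 1]$, and that the two endpoints correspond to random triangles that are almost surely flat and almost surely equilateral, respectively. In this work we obtain the full theorem by evaluating one quadratic polynomial at two points. The polynomial is given in factored form, so both the bounds and their equality conditions can be read from its roots. We illustrate the resulting identities with Euclidean and discrete data.
\end{abstract}

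\section{Introduction}

When the observations in a dataset are graphs, images or curves, often the only structure available is a distance between them. Methods for such \textit{object data} are therefore formulated in a general metric space $(\mathcal{X}, d)$, and their basic properties have to be deduced from the triangle inequality.

This work concerns one such method, the \textit{object shape} of \cite{virta2023shape}. For independent objects $X_1, X_2, X_3$ with a common distribution $P$ on $\mathcal{X}$, it is
\begin{align*}
    O(P) = \frac{E \{ d(X_1, X_2)^2 d(X_1, X_3)^2 \}}{E \{ d(X_1, X_2)^4 \}}.
\end{align*}
Virta's main theorem states that $1/2 \leq O(P) \leq 1$ and determines when each bound is attained. Our contributions are the following:

\begin{itemize}
    \item[(i)] We give a simpler proof of this theorem, including both equality conditions, under the original assumptions. It consists of computing the means of two values of one random quadratic, each of which has an evident sign.
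    \item[(ii)] We interpret the two values in two example spaces. For the discrete metric, this also leads to a short proof of Virta's sharp upper bound on a finite set.
\end{itemize}

The only earlier proof known to us is the original one.\footnote{All comparisons and theorem numbers refer to the arXiv version of \cite{virta2023shape}. We have not compared against the proofs in the journal version.} It is already elementary, and uses a separate argument for each endpoint. For the lower bound, it estimates the law-of-cosines expression of a triangle from above and below, squares the result, and recovers the equality condition by splitting into cases according to the sign of that expression. For the upper bound, it applies the power mean inequality, with its equality condition, to the three squared sides. Our proof needs neither the case split nor the power mean inequality, and a single expansion serves both endpoints.

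The ingredients are classical. Averaging the product $(Y - m)(Y - M)$ for a variable $m \leq Y \leq M$ is the device behind the inequalities of \cite{diaz1963} and \cite{bhatia2000}, and we use it with random $m$ and $M$. The resulting product is, up to sign, the polynomial in Heron's area formula. In unfactored form, it is also what the squaring step of \cite{virta2023shape} produces, and it is proportional to the $2 \times 2$ determinant that \cite{zamani2024} relate to collinearity in their study of the metric Oja depth. The simplification thus comes from keeping this polynomial factored, and from noticing that its constant term, as a quadratic in one squared side, settles the other endpoint.

\section{Main result}\label{sec:main}

Let $X_1, X_2, X_3 \sim P$ be independent, and denote the sides of the triangle they form by
\begin{align*}
    a = d(X_1, X_2), \quad b = d(X_1, X_3), \quad c = d(X_2, X_3).
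\end{align*}
As the definition of $O(P)$ presupposes, these are taken to be measurable. We work under the same conditions as \cite{virta2023shape}.

\begin{assumption}\label{assu:moments}
We have (i) $E \{ d(X_1, x_0)^4 \} < \infty$ for some $x_0 \in \mathcal{X}$, and (ii) $\mathrm{pr}(a > 0) > 0$.
\end{assumption}

Since $a^4 \leq 8 \{ d(X_1, x_0)^4 + d(X_2, x_0)^4 \}$ and $2 a^2 b^2 \leq a^4 + b^4$, both moments in $O(P)$ are finite, and the denominator $D = E(a^4)$ is positive by (ii). Three points are said to be \textit{on a line} if one of their three mutual distances is the sum of the other two.

\begin{theorem}[\citealp{virta2023shape}, Theorem 1]\label{theo:main}
If Assumption \ref{assu:moments} holds, then $1/2 \leq O(P) \leq 1$, and
\begin{itemize}
    \item[(i)] $O(P) = 1/2$ if and only if $X_1, X_2, X_3$ are almost surely on a line.
    \item[(ii)] $O(P) = 1$ if and only if $a = b = c$ almost surely.
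\end{itemize}
\end{theorem}

The proof is given in Appendix \ref{sec:proofs}. It uses the monic quadratic $q$ with the roots $(a - b)^2$ and $(a + b)^2$. The point $c^2$ lies between the roots and the point $0$ lies to their left, so that $q(c^2) \leq 0 \leq q(0)$. The means of these two values measure exactly how far $O(P)$ is from the two endpoints:
\begin{align}\label{eq:gaps}
    O(P) - \frac{1}{2} = - \frac{E \{ q(c^2) \}}{6 D}, \qquad 1 - O(P) = \frac{E \{ q(0) \}}{2 D}.
\end{align}

\section{Example scenarios}\label{sec:cases}

\subsection{Introduction}

We next evaluate \eqref{eq:gaps} in two familiar spaces. Nothing in this section is needed for the proof of Theorem \ref{theo:main}.

\subsection{Euclidean space}

Let $\mathcal{X} = \mathbb{R}^p$, $p \geq 2$, have the Euclidean metric, and let $\lambda_1, \ldots, \lambda_p$ be the eigenvalues of the covariance matrix of $P$. Heron's formula says that $-q(c^2) = 16 A^2$, where $A$ is the area of the triangle $X_1 X_2 X_3$. By \citet[Theorem 3.1]{pronzato2017}, three i.i.d.\ vertices with finite second moments satisfy $E(A^2) = (3/2) \sum_{i < j} \lambda_i \lambda_j$. Hence, under Assumption \ref{assu:moments},
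\begin{align*}
    O(P) = \frac{1}{2} + \frac{4}{D} \sum_{i < j} \lambda_i \lambda_j .
\end{align*}
In particular, $O(P) = 1/2$ precisely when the covariance matrix has rank one, in agreement with the result for elliptical distributions in \citet[Theorem 2(i)]{virta2023shape}.

\subsection{Discrete metric}

Let $\mathcal{X} = \{1, \ldots, p\}$, $p \geq 3$, with all distinct points at distance one. Let $P_\theta$ have the point masses $\theta_1, \ldots, \theta_p$, at least two of which are positive. Now $q(0)$ is the indicator of the event that exactly one of $X_2, X_3$ equals $X_1$, and the second identity in \eqref{eq:gaps} takes the following form.

\begin{theorem}\label{theo:discrete}
We have
\begin{align*}
    O(P_\theta) = 1 - \frac{1}{p} - \frac{1}{p D} \sum_{i < j} (\theta_i - \theta_j)^2 (1 - \theta_i - \theta_j).
\end{align*}
Consequently, $O(P_\theta) \leq 1 - 1/p$, with equality if and only if $P_\theta$ is uniform.
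\end{theorem}

The bound and its equality condition are due to \citet[Theorem 8]{virta2023shape}, who derives them from a lemma with a lengthy two-case proof. The identity above replaces that lemma.

\section{Discussion}

The proof of Theorem \ref{theo:main} shows the role of each hypothesis. Independence enters only through the exchangeability of $X_1, X_2, X_3$, so the result also covers, for example, sampling without replacement from a finite dataset. The triangle inequality enters only through the sign of $q(c^2)$, so the upper bound and part (ii) hold for every symmetric non-negative dissimilarity with $0 < D < \infty$.

It is no accident that Heron's polynomial underlies both the original proof and ours. Suppose that two functions of three objects both have the mean $D \{ 3 - 6 O(P) \}$ for every non-degenerate, finitely supported $P$, and let $g$ be their difference. Placing positive masses $w_1, w_2, w_3$ on distinct points $x_1, x_2, x_3$ shows that the cubic form $\sum_{i,j,k} w_i w_j w_k \, g(x_i, x_j, x_k)$ vanishes identically. Its coefficient of $w_1 w_2 w_3$, the sum of $g$ over the six orderings of the points, is therefore zero. This is the uniqueness argument of \cite{halmos1946}. Thus any function of three objects whose mean gives this gap agrees with $q(c^2)$ on distinct points after symmetrization, and what remains to be chosen is how to exhibit its sign.

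\appendix

\section{Proofs of theoretical results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Let
\begin{align*}
    q(t) = \{ t - (a - b)^2 \} \{ t - (a + b)^2 \} = t^2 - 2 (a^2 + b^2) t + (a^2 - b^2)^2 .
\end{align*}
By symmetry, each of $a^4, b^4, c^4$ has the mean $D > 0$, and each of $a^2 b^2, a^2 c^2, b^2 c^2$ has the mean $D \, O(P)$. Hence
\begin{align*}
    E \{ q(0) \} / D &= 2 - 2 O(P), \\
    E \{ q(c^2) \} / D &= 1 - 4 O(P) + \{ 2 - 2 O(P) \} = 3 - 6 O(P).
\end{align*}

The three triangle inequalities $|a - b| \leq c \leq a + b$ give $q(c^2) \leq 0$, with equality exactly when one of them is tight. Thus $O(P) \geq 1/2$, with equality if and only if $X_1, X_2, X_3$ are almost surely on a line.

Likewise, $q(0) = (a^2 - b^2)^2 \geq 0$ gives $O(P) \leq 1$, with equality if and only if $a = b$ almost surely. As $(a, b)$ and $(a, c)$ have the same distribution, this is equivalent to $a = b = c$ almost surely.
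\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:discrete}]
Write $f_i = \theta_i (1 - \theta_i)$. Conditioning on $X_1$ gives $D = \sum_i f_i$ and $E \{ q(0) \} = 2 \sum_i \theta_i f_i$. By \eqref{eq:gaps} and $\sum_i \theta_i = 1$,
\begin{align*}
    p D \left\{ 1 - \frac{1}{p} - O(P_\theta) \right\} = p \sum_i \theta_i f_i - \sum_i \theta_i \sum_j f_j = \sum_{i < j} (\theta_i - \theta_j)(f_i - f_j),
\end{align*}
where the last step is the usual expansion behind Chebyshev's sum inequality. Since $f_i - f_j = (\theta_i - \theta_j)(1 - \theta_i - \theta_j)$, the identity follows.

Every term of the sum is non-negative, and all of them vanish if $P_\theta$ is uniform. Otherwise, relabel the points so that $\theta_1 \geq \cdots \geq \theta_p$. Then $\theta_1 > \theta_p$ and, as $p \geq 3$, also $1 - \theta_1 - \theta_p \geq \theta_2 > 0$. The term with $(i, j) = (1, p)$ is thus positive.
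\end{proof}

\begin{thebibliography}{9}

\bibitem[Bhatia and Davis(2000)]{bhatia2000}
Bhatia, R. and Davis, C. (2000). A better bound on the variance. \textit{American Mathematical Monthly}, 107(4):353--357.

\bibitem[Diaz and Metcalf(1963)]{diaz1963}
Diaz, J. B. and Metcalf, F. T. (1963). Stronger forms of a class of inequalities of G. P\'olya--G. Szeg\"o, and L. V. Kantorovich. \textit{Bulletin of the American Mathematical Society}, 69:415--418.

\bibitem[Halmos(1946)]{halmos1946}
Halmos, P. R. (1946). The theory of unbiased estimation. \textit{Annals of Mathematical Statistics}, 17(1):34--43.

\bibitem[Pronzato et~al.(2017)]{pronzato2017}
Pronzato, L., Wynn, H. P., and Zhigljavsky, A. (2017). Extended generalised variances, with applications. \textit{Bernoulli}, 23(4A):2617--2642. Numbering as in arXiv:1411.6428.

\bibitem[Virta(2023)]{virta2023shape}
Virta, J. (2023). Measure of shape for object data. arXiv:2312.11378. Journal version: \textit{Journal of Nonparametric Statistics} (2025), doi:10.1080/10485252.2025.2517775.

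\bibitem[Zamanifarizhandi and Virta(2024)]{zamani2024}
Zamanifarizhandi, V. and Virta, J. (2024). Metric Oja depth, new statistical tool for estimating the most central objects. arXiv:2411.11580.

\end{thebibliography}

\end{document}
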